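\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\dd}{\mathbb D}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rea}{\mathcal R}
\newcommand{\TM}{\mathcal M}
\newcommand{\av}{\mathsf N}
\newcommand{\ee}{\mathbf e}
\newcommand{\lie}{\mathfrak g}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Open Sets of Bounded Piecewise Affine Systems in Dimension Four\\ Whose Bounded Invariants All Have Infinitely Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A piecewise quadratic Lyapunov function bounds the reachable values set of a piecewise affine system by an inductive invariant. When none is found, one may hope to succeed on a finer partition, at least for generic coefficients. We show that this hope fails. We construct a discontinuous system in $\rr^4$ such that every system with nearby coefficients has a bounded reachable values set, while each of its bounded inductive invariants has infinitely many connected components. The perturbation may affect all coefficients, but it is constant in time. The construction also shows that boundedness remains undecidable when the answer is guaranteed to be constant on a given ball of coefficients.
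\end{abstract}

\section{Introduction}
To certify that a numerical loop never overflows, an analyzer looks for a bounded set which contains the initial states and is preserved by the loop body. When the body is a switch with affine tests and assignments, the loop is a piecewise affine discrete-time system. For this class, Adj\'e and Garoche~\cite{AG} obtain such an inductive invariant from a piecewise quadratic Lyapunov function computed by semidefinite programming. Adj\'e~\cite{A} tightens it by policy iterations, and suggests repartitioning the state space to make the semidefinite program feasible more often. Polynomial invariants are treated in~\cite{AGM}.

In this paper, we ask how far such methods can go. They cannot always succeed, since piecewise affine systems simulate Turing machines~\cite{Moore,KCG,BBKPT}. However, these simulations need exact coefficients: the map which pops a symbol must be the exact inverse of the map which pushed it. The coefficients of a real controller are rounded, so the relevant question is whether the methods succeed on a \emph{dense} set of bounded systems.

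Earlier works point towards a positive answer. On a bounded domain, a system which stays safe under small noise can be certified~\cite{Fr,AB,BGH,BB}, and this supports the informal conjecture that undecidability does not affect robust systems. Generic asymptotic periodicity is known for several classes of piecewise contractions~\cite{GP,JL}. The negative results that we know concern other notions of robustness: \cite{HR} perturbs the timing of trajectories, and~\cite{GCB} uses analytic maps with unbounded orbits.

The main contribution of the paper is a negative answer in dimension four (Th.~\ref{main}). There is an open set of bounded systems, with matrices close to the identity, on which every bounded inductive invariant has infinitely many connected components. This excludes the certificates of~\cite{A} on every partition, and all semialgebraic or o-minimal invariants. Moreover, a whole ball of systems can be made to run a prescribed Turing machine inside a fixed bounded region. The second contribution concerns precision (Th.~\ref{gap}). There are open sets on which the semidefinite program of~\cite{A} is feasible, but every semialgebraic invariant overestimates a coordinate by a prescribed factor.

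Our systems simulate a small copy of themselves, which simulates a smaller copy, and so on. The errors on the coefficients used for computing tend to zero along this sequence. Self-simulation is due to G\'acs~\cite{Gacs}; see also~\cite{DRS}. Cancelling a systematic error by repeating it in several frames comes from dynamical decoupling~\cite{VKL,KV,BGT}. We also use Weil's cohomological view of rigidity~\cite{Weil}, and commutators as in the Solovay--Kitaev algorithm~\cite{DN} and in Barrington's theorem~\cite{Bar}. Two difficulties are specific to our setting. No reliable controller schedules the corrections, so the cells which schedule them must cancel their own errors. Furthermore, errors on determinants cannot be averaged out, so the system must measure them and reduce them by a Euclidean algorithm.

\subsubsection*{Notations}
Numbers. $\dd=\zz[1/2]$ is the ring of dyadic rationals.

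Vectors. $\ee_1,\dots,\ee_4$ is the canonical basis of $\rr^4$ and $B_R=[-R,R]^4$. For a vector, a matrix or an affine map, $\|\cdot\|$ is the largest modulus of a coefficient.

Maps. $G$ is the group of maps $x\mapsto Ax+b$ with $A\in\SL_4(\dd)$ and $b\in\dd^4$. It is generated by the \emph{elementary maps} $x_k\leftarrow x_k+tx_l$ ($l\neq k$) and $x_k\leftarrow x_k+t$, with $t\in\dd$. By taking commutators, $t=\pm1/2$ suffices. $E_{ij}$ is a matrix unit and $J_{ij}$ is the quarter turn of the plane $(x_i,x_j)$. For $f(x)=Ax+b$ with $\det A>0$, we write $\det f=\det A$ and $\widehat f=(\det A)^{-1/4}A$.

\section{Piecewise affine discrete-time systems}
\begin{definition}[Piecewise affine system]
A PWA consists of a polytope $X^0$, a finite partition of the space into convex polyhedra $X^i$ given by weak or strict inequalities, and laws $f^i(x)=A^ix+b^i$. We put $f(x)=f^i(x)$ on $X^i$. The \emph{reachable values set} is $\rea=\bigcup_{k\geq0}f^{\circ k}(X^0)$. An \emph{inductive invariant} is a set $S\supseteq X^0$ with $f(S)\subseteq S$.
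\end{definition}

\begin{definition}[Perturbation]
An $\varepsilon$-perturbation of a PWA is any PWA obtained by changing by at most $\varepsilon$ each coefficient of the laws and of the inequalities defining $X^0$ and the cells. The new coefficients are arbitrary reals, provided that the cells still form a partition.
\end{definition}
In particular, zero coefficients may become nonzero, and different cells receive unrelated errors.

\begin{theorem}\label{main}
For every rational $\eta\in(0,1)$ there are $R>0$, a polyhedral partition of $\rr^4$ and an algorithm with the following property. Given a Turing machine $\TM$, the algorithm returns a rational $\varepsilon>0$ and a rational PWA on this partition, with $X^0$ a cube and $\|A^i-\Id\|<\eta$, such that for \emph{every} $\varepsilon$-perturbation:
\begin{enumerate}
\item if $\TM$ halts, all trajectories starting in $X^0$ tend to infinity;
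\item if $\TM$ does not halt, then $\rea\subseteq B_R$, and every bounded inductive invariant has infinitely many connected components.
\end{enumerate}
\end{theorem}

We recall Problem (PSD) of~\cite{A}. It asks for $\alpha,\beta\geq0$ and a function $L$ of the form $x^\intercal P^ix+2x^\intercal q^i$ on each cell, such that
\[
L-\alpha\geq\|x\|_2^2-\beta\ \text{ on }X^i,\qquad L\circ f\leq L\ \text{ on }X^i\cap(f^i)^{-1}(X^j),\qquad L\leq\alpha\ \text{ on }X^i\cap X^0 .
\]
On each of these polyhedra which is nonempty, the difference of the two sides must be a globally nonnegative quadratic function plus a nonnegative combination of products of two factors, each factor being $1$ or the slack of a defining inequality. The set $\{L\leq\alpha\}$ is then a bounded semialgebraic inductive invariant. So are the sets computed from it by policy iterations.

\begin{corollary}
\begin{enumerate}
\item There is a nonempty open set of PWA in $\rr^4$ on which $\rea$ is bounded, but no bounded inductive invariant is definable in an o-minimal expansion of the real field. On this set, (PSD) is infeasible for every finite polyhedral refinement of the partition.
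\item No algorithm, given a rational PWA in $\rr^4$ and $\varepsilon>0$, distinguishes the case where all $\varepsilon$-perturbations have bounded $\rea$ from the case where none has.
\end{enumerate}
\end{corollary}
\begin{proof}
Definable sets have finitely many connected components~\cite{vdD}, so any non-halting $\TM$ gives the first statement. The second is the undecidability of the halting problem.
\end{proof}

This agrees with the results on noise. If noise of size $\varepsilon'>0$ is added at each step, the reachable set becomes an inductive invariant made of $X^0$ and of cubes of radius $\varepsilon'$. If it were bounded, it would have finitely many components. Hence our bounded systems tolerate all small errors on their coefficients, and no noise.

\begin{theorem}\label{gap}
There is $R>0$ such that, for every $\varrho>1$, an algorithm maps each Turing machine $\TM$ to a rational PWA in $\rr^4$ and a rational $\varepsilon>0$ with the following property. For every $\varepsilon$-perturbation, (PSD) is feasible, and:
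\begin{enumerate}
\item if $\TM$ halts, $\rea$ meets $\{x_1\geq\varrho R\}$;
\item otherwise $\rea\subseteq B_R$, but every inductive invariant with finitely many connected components meets $\{x_1\geq\varrho R\}$.
\end{enumerate}
\end{theorem}
Both theorems are proved in Section~\ref{proofs}.

\section{Machines and simulations}
It is convenient to give the systems a finite control, which we remove in Section~\ref{proofs}.

\begin{definition}[Machine]
A machine is a finite directed graph. Each vertex has either one outgoing edge, or a test $x_i>c$ with $c\in\dd$, a yes-edge and a no-edge. Each edge $e$ has a \emph{gate} $g_e\in G$ and a \emph{charge} $\chi_e\in\{-1,0,1\}$. It is \emph{neutral} if $\chi_e=0$. Some edges are marked as \emph{alarms}. Along a path, gates are composed and charges are added.
\end{definition}
Charges do not influence runs. They mark the edges used to adjust determinants.

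\begin{definition}[Realization]
A realization assigns an affine map $f_e$ to each edge, and to each test $x_i>c$ an affine function which, up to a positive factor, equals $x_i-c-o+s^\intercal x$ with $s_i=0$. We call $o$ the \emph{offset} and $s$ the \emph{slope}; bounds on them refer to $|o|$ and $\|s\|$. A \emph{run} applies $f_e$ along each edge it takes. At a test, it takes the yes-edge if the function is positive, the no-edge if it is negative, and either if it vanishes.
\end{definition}
The word \emph{nominal} refers to exact gates and tests.

\begin{definition}[Simulation]
A simulation of $Q$ by $Q'$ on $B_R$ assigns to each vertex $v$ of $Q$ a vertex $\phi(v)$ of $Q'$ and an affine bijection $h_v$, its \emph{chart}. It assigns to each edge $e:v\to w$ a nonempty path $\pi(e):\phi(v)\to\phi(w)$ such that:
\begin{enumerate}
\item $g_{\pi(e)}h_v=h_wg_e$, and $\pi(e)$ contains an alarm if and only if $e$ is one;
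\item if $v$ has a test, its two paths coincide up to a \emph{critical} test, where they split, and which pulls back to the test of $v$;
\item for all $x\in B_R$, the nominal positions along $\pi(e)$ from $h_v(x)$ pass every other test strictly, in the direction taken by $\pi(e)$.
\end{enumerate}
\end{definition}
Simulations compose, provided that the second one is taken on a large enough cube. We always choose it so. A realization of $Q'$ \emph{induces} a realization of $Q$: we put $f_e=h_w^{-1}f_{\pi(e)}h_v$ and pull back the critical tests.

\begin{lemma}\label{transfer}
Fix a simulation. Suppose that a realization of $Q'$ has maps within $r$ of the gates, offsets at most $o$ and slopes at most $s$, with $r,o,s$ small enough. Then the induced realization has maps within $O(r)$ of the gates, offsets $O(o+s+r)$ and slopes $O(s+r)$. For $x\in B_R$, every run from $(\phi(v),h_v(x))$ begins with a path $\pi(e)$, where $e$ is allowed at $(v,x)$ in the induced realization, and stays meanwhile within $O(r)$ of the nominal positions.
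\end{lemma}
\begin{proof}
There are finitely many paths, their maps depend smoothly on the data, and strict inequalities on a compact set survive small perturbations.
\end{proof}
Replacing each chart $h_v$ by $h_vk_v$ replaces $f_e$ by $k_w^{-1}f_ek_v$. We call this a \emph{change of coordinates}.

\section{Self-correcting simulations}
In this section we cancel, to first order, all errors except those on determinants.

\begin{proposition}[Self-correction]\label{correct}
For every machine $Q$ and every $R$, there are a machine $Q^*$, a simulation of $Q$ by $Q^*$ on $B_R$ whose charts are dyadic translations, and a constant $C$, such that:
\begin{enumerate}
\item $\pi(e)$ has charge $\chi_e$, has only neutral edges if $e$ is neutral, and contains an edge which lies on no other $\pi(e')$.
\item Let a realization of $Q^*$ satisfy $\|f_E-g_E\|\leq r$ and $|\log\det f_E|\leq s$ for all edges $E$, with $r$ small. After a change of coordinates $(k_v)$, the induced maps satisfy
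\[
\|f_e-g_e\|\leq C(s+r^2),\qquad \|\widehat{f_e}-\widehat{g_e}\|\leq Cr^2\enspace .
\]
The $k_v$ are within $Cr$ of the identity, have a common linear part, and depend only on the maps of the neutral edges.
\end{enumerate}
\end{proposition}

\subsection{First-order errors}
Write $f_e(x)=g_e(x+F_ex+c_e)$. We use two kinds of errors. The \emph{linear error} of $e$ is the traceless part of $F_e$, and a gate with linear part $A$ acts on it by $m^A=A^{-1}mA$. When all $F_e$ vanish, the \emph{translation error} of $e$ is $c_e$, and the action is $m^A=A^{-1}m$. In both cases, to first order, a path $\pi$ followed by a path $\pi'$ has error
\begin{equation}\label{cocycle}
\err(\pi\pi')=\err(\pi)+\err(\pi')^{g_\pi}\enspace .
\end{equation}
Neither kind is affected by charts which are translations. An error of the form $\kappa-\kappa^{g_e}$, with $\kappa$ independent of $e$, is removed by a change of coordinates.

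For a quarter turn $J$, let $\av_Jm=\sum_{k=0}^3m^{J^k}$. On translation errors, $\av_{J_{ij}}$ kills the components $i$ and $j$. For linear errors, put $(J_1,J_2,J_3,J_4)=(J_{12},J_{34},J_{13},J_{24})$, let $V_0$ be the space of traceless matrices, and let $V_k=\av_{J_k}V_{k-1}$. Then $V_2$ is spanned by $E_{12}-E_{21}$, $E_{34}-E_{43}$ and $\operatorname{diag}(1,1,-1,-1)$, and $V_3$ by $\operatorname{diag}(0,1,0,-1)$. Hence
\begin{equation}\label{vanish}
V_4=0\enspace .
\end{equation}

\begin{example}[Why repeat a map four times?]
Let $f(x)=J_{12}x+\ee_3+c$, where $c$ is an unknown error. Then $f^{\circ4}(x)=x+4\ee_3+4(0,0,c_3,c_4)$. The point has moved, and $c_1,c_2$ have disappeared. This works only because the \emph{same} map, hence the same convex cell, is used four times.
\end{example}

\subsection{Sharing errors between edges}
A \emph{letter} is a pair formed by a gate and a charge. To \emph{rewrite} an edge is to subdivide it into a word of letters with the same total gate and charge. This is a simulation. Neutral edges are always rewritten with neutral letters.

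A letter is \emph{admissible} if its linear part fixes $\ee_3$ or preserves the plane spanned by $\ee_3,\ee_4$. Every edge can be rewritten with admissible letters, since $\Id+tE_{i3}$ is a commutator of $\Id+tE_{i4}$ and $\Id+E_{43}$ for $i=1,2$.

\begin{proposition}[Routing]\label{routing}
Let $J=J_{12}$ and $R>0$, and let all letters of $Q$ be admissible. Then $Q$ is simulated on $B_R$, with dyadic translations as charts, by a machine of the following form.
\begin{enumerate}
\item It is a rooted tree of neutral identity edges with all leaves at the same depth, together with one edge from each leaf to the root. We call the cycle through a leaf a \emph{piece}.
\item There is one piece for each letter $a$ of $Q$, with the linear part and the charge of $a$, and one more neutral piece $\iota$ with linear part $\Id$. The other pieces, called \emph{glides}, are neutral and have linear part $J$.
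\item If $e$ has letter $a$, then $\pi(e)$ consists of a route, the piece $a$, a second route, and $\iota$. A \emph{route} consists of four glides, each repeated four times in a row. The glides of $\pi(e)$ occur in no other $\pi(e')$.
\end{enumerate}
\end{proposition}
\begin{proof}
In appendix.
\end{proof}
By permuting coordinates, we may use any $J_{ij}$, and either of the two remaining axes may play the role of $\ee_3$. If $A$ is the linear part of $a$, Eq.~\eqref{cocycle} gives
\begin{equation}\label{hub}
\err(e)=\rho_1+\err(\text{piece }a)+\big(\rho_2+\err(\iota)\big)^A ,
\end{equation}
where each route error $\rho_1,\rho_2$ is a sum of four terms $\av_J\err(\text{glide})$.

\subsection{Correcting shared errors}
We say that errors are \emph{shared} if edges with the same letter have the same error.

\begin{proposition}\label{words}
For each of the following statements, every machine has a rewriting which satisfies it to first order.
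\begin{enumerate}
\item If the linear errors of the rewritten machine are shared, those of the original edges vanish after a linear change of coordinates.
\item If the translation errors are shared, those of the original edges vanish after a change of coordinates $x\mapsto(1+\beta)x+\kappa$.
\item The second statement holds with its hypothesis and its conclusion both restricted to the components $3,4$ and to the edges whose linear part is block diagonal, in $\SL_2(\dd)\times\SL_2(\dd)$.
\end{enumerate}
The change of coordinates is the same at all vertices, and is linear in the errors of the neutral letters.
\end{proposition}
\begin{proof}
In appendix.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{correct}]
\emph{Translation errors.} Rewrite $Q$ by Prop.~\ref{words}(2), replace each letter by a fixed admissible word, and apply Prop.~\ref{routing} with $J_{12}$. This gives a machine $Q'$. Rewrite its block diagonal edges by Prop.~\ref{words}(3), which uses only block diagonal letters, and its other edges by any words admissible for $J_{34}$. Prop.~\ref{routing} with $J_{34}$ then gives a machine $Q''$.

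Suppose that $Q''$ has only translation errors. Its route errors have no components $3,4$. By~\eqref{hub}, these components are shared among block diagonal letters. So, after a change of coordinates, they vanish on all glides of $Q'$. Since $\av_{J_{12}}$ kills the other two components, the routes of $Q'$ have zero error. By~\eqref{hub} again, translation errors are shared, and those of $Q$ vanish after a second change of coordinates. Both changes have scalar linear parts, so they create no linear error.

\emph{Linear errors.} Rewrite $Q''$ by Prop.~\ref{words}(1), replace each letter by a fixed admissible word, and apply Prop.~\ref{routing} with $J_4$ to get $Q_4$. For $k=3,2,1$, we rewrite $Q_{k+1}$ and apply Prop.~\ref{routing} with $J_k$ to get $Q_k$. We put $Q^*=Q_1$. The turn $J_{k+1}$ is admissible at stage $k$, if for $k=2$ we let $\ee_2$ play the role of $\ee_3$.

The rewriting of $Q_{k+1}$ is as follows. Each tree edge, and each last edge of a glide, is a translation followed by a letter $A\in\{\Id,J_{k+1}\}$. Let $T_i$ be the translation by $\tau\ee_i$. The words $(T_i,-\Id,-\Id)$ and $(-\Id,T_i,-\Id)$ have the same letters and give opposite translations. For a small dyadic $\tau$ and a large even $N$, each of our finitely many translations is a product of exactly $N$ such words for each $i$. We use these products, followed by $A$. The other edges are rewritten by any admissible words.

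We claim that all routes of $Q_k$ have the same linear error modulo $V_k$. For $k=1$, they all lie in $V_1$. Assume the claim for $k$. Since $\pm\Id$ acts trivially, \eqref{hub} shows that the error of an edge rewritten as above depends only on $A$, modulo $V_k+V_k^A$. All leaves have the same depth, so all glides of $Q_{k+1}$ have the same error modulo $V_k+V_k^{J_{k+1}}$. Applying $\av_{J_{k+1}}$ proves the claim for $k+1$.

By~\eqref{vanish}, all routes of $Q_4$ have the same error. Hence linear errors are shared in the rewriting of $Q''$, and those of $Q''$ vanish after a change of coordinates.

\emph{Conclusion.} Traces add along paths. So, to first order, the error which remains on an edge of $Q''$ is the sum of a translation error and of a scalar matrix of size $O(\max_E|\operatorname{tr}F_E|)$. The translation errors disappear in $Q$. The scalar matrices produce in $Q$ errors of the same order, with scalar linear parts. Since $\operatorname{tr}F_E=\log\det f_E+O(r^2)$, Taylor's formula gives the two estimates.

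Each change of coordinates is the same at all vertices of some intermediate machine, and all charts are translations. Hence the $k_v$ have a common linear part. The assertions on charges and neutral edges hold at every stage, and the glides provide edges which lie on a single path.
\end{proof}

\section{Renormalization Algorithm}
\subsection{A universal machine}
We define once and for all a machine $U$. It stores the tape of a Turing machine in two stacks, as in~\cite{KCG}. For a word $w$ of length $l$ over $\{0,1,2\}$, put
\[
[w,u]=\sum_{j=1}^lw_j16^{-j}+16^{-l}u\enspace .
\]
If $|u|\leq1/4$, then $|[w,u]|\leq1/4$. When the stacks contain $w^1$ and $w^2$, we write $x_i=[w^i,u_i]$ for $i=1,2$, and we call $u=(u_1,u_2,x_3,x_4)$ the \emph{hidden point}. The digit $2$ marks the two ends of the tape.

To pop from stack $i$, we multiply $x_i$ by $16$, divide $x_4$ by $16$, test $x_i>1/2$ and $x_i>3/2$, and subtract the digit found. Pushing is the inverse map. A move of the head is a pop followed by a push, and leaves $u$ unchanged. To \emph{reduce} a coordinate is to subtract $1$ while it exceeds $1$, and then to add $1$ until it exceeds $-1$. Whenever an operation other than a move has multiplied $x_4$ by $16$, we reduce $x_4$.

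The machine $U$ runs a universal Turing machine, whose program is on the tape and may call the following commands.
\begin{enumerate}
\item[(a)] Lengthen or shorten the tape, or \emph{bury} a digit $d$ below an end marker, which replaces $u_i$ by $(d+u_i)/16$.
\item[(b)] Apply to $u$ an elementary map with $t=\pm2^{-10}$ which does not involve both $u_1$ and $u_2$. For this, the whole tape is moved onto a stack which is not involved.
\item[(c)] Test $x_3>0$. This \emph{probe test} always takes place at the same vertex.
\item[(d)] Take an identity edge which is neutral (\emph{idle}), has charge $\pm1$, or is an alarm.
\item[(e)] Add $\pm1$ to $x_3$, test $x_3>\pm1$, or multiply $(x_3,x_4)$ by $(16^{\pm1},16^{\mp1})$.
\item[(f)] Cross a block of digits $1$ placed after the workspace, and come back. In each direction, every digit is crossed by the same cycle of $c_0$ edges, which also negates $(x_3,x_4)$. There are two versions: the cycles are neutral, or each has one edge of charge $1$.
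\end{enumerate}
All other edges are neutral.

The machine also has a \emph{clocked mode}, in which the tape keeps a fixed length $\ell$ and the head sweeps from end to end and back. One such round performs one step of the universal Turing machine and at most one of the commands (b), (c), (d). It also increments a binary counter on a separate track and compares it with a register. The program can wait until they agree, and both are then cleared. We pad the branches with identity edges, so that every round has the same number $t(\ell)=O(\ell)$ of edges, plus one if it idles.

Finally, the start vertex of $U$ begins with eight tests, which lead to an alarm if some $|x_i|$ exceeds $2$. A \emph{start point} for a tape $W$ is a point $([2,u_1],[W2,u_2],x_3,x_4)$ with $|u_1|,|u_2|\leq1/8$ and $|x_3|,|x_4|\leq1$.

Consider a realization with offsets at most $1/16$, slopes at most $10^{-3}$, and maps close to the gates. On $B_{32}$, each threshold is displaced by less than $1/5$. So, as long as $|u_1|,|u_2|\leq1/4$, digits are read correctly, reductions end in $[-5/4,5/4]$, and the operations on the tape stay in $B_{32}$. An edge with error $r$ adds $O(16^lr)$ to $u_1,u_2$, where $l$ is the length of the tape, and $O(r)$ to $x_3,x_4$.

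In clocked mode, $U$ can run any machine on its hidden point, with prescribed path lengths and charges.

\begin{proposition}[Interpretation]\label{interp}
Let $Q$ be a machine and $R,\omega>0$. There are $\lambda=16^{-z}$ with $z\geq1$, a dyadic $\nu\in(0,1/64]$, $\sigma\in(0,\nu/100]$ and $c$, such that the following holds. Let $q\in\nu\zz\cap[-1/8,1/8]$ and $\ell\geq c$. For each edge $E$ of $Q$, let $n_E,j_E$ be integers with
\begin{equation}\label{range}
(1+|j_E|)\,\ell^{\,c}\leq n_E\leq2^{\ell/c}\enspace .
\end{equation}
Then $U$, with its probe threshold moved to $q$, simulates $Q$ on $B_R$. Each vertex of $Q$ is represented by a fixed tape of length $\ell$, with $u=\lambda x$. Moreover:
\begin{enumerate}
\item $\pi(E)$ has $n_E$ edges and charge $j_E$, and all its edges are neutral if $j_E=0$.
\item Let a realization of $U$ have offsets at most $1/16$, slopes at most $\sigma$, probe offset within $2\nu$ of $q$, and maps close enough to the gates. Then the conclusions of Lemma~\ref{transfer} on maps and runs hold, with positions in $B_{32}$. The induced offsets are at most $\omega$, and the induced slopes at most $\omega\sigma$.
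\end{enumerate}
\end{proposition}
\begin{proof}
In appendix.
\end{proof}

\subsection{Definition of the algorithm}
Let $U^*$ be given by Prop.~\ref{correct} for $U$ and $B_{33}$. We apply Prop.~\ref{interp} to $U^*$. We take $\omega$ so small that Lemma~\ref{transfer} applies to the simulation of $U$ by $U^*$, and yields offsets at most $1/32$ and slopes at most $\sigma/2$ when the maps are close enough to the gates. Composing, we obtain simulations of $U$ by itself.

By Prop.~\ref{correct}(1), there are positive integer weights $w_E$ on the edges of $U^*$ for which all paths $\pi(e)$ have the same total weight $L$. Indeed, choose in each path an edge which lies on no other. Give all remaining edges a common weight divisible by the multiplicities of the chosen edges, take for $L$ a large multiple of it, and adjust the chosen edges.

Given integers $(N,j,\alpha,\gamma)$, we interpret $U^*$ with
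\begin{equation}\label{counts}
n_E=w_EN+\chi_E\alpha,\qquad j_E=w_Ej+\chi_E\gamma\enspace .
\end{equation}
Suppose that $\log\det f_e=p+\chi_ea$ for all edges of $U$. All charts have the same determinant, since all tapes have length $\ell$. So the induced realization of $U$ has the same property, with
\begin{equation}\label{update}
p'=L(Np+ja),\qquad a'=\alpha p+\gamma a\enspace .
\end{equation}
This is exact. It survives the change of coordinates of Prop.~\ref{correct}, because the $k_v$ have a common linear part.

Put $w=\max_Ew_E$, $N_0=\lceil(10+8Lw)\ell^{\,c}\rceil$, $K=3N_0$ and $P=LN_0$. We fix $\ell$ so large that $40wLPK\leq2^{\ell/c}$. A constant $C_1$ is fixed in the proof of Th.~\ref{step}.

\begin{definition}[Good realization]
Let $n\geq m$ be integers, $\delta=16^{-m}$ and $\theta=16^{-n}$. A realization of $U$ is \emph{$(m,n)$-good} if:
\begin{enumerate}
\item $\log\det f_e=p+\chi_ea$ for all $e$, where $\delta/32\leq a\leq\delta$, $K|p|\leq a$ and $|p|\leq\theta$;
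\item $\|f_e-g_e\|\leq C_1\theta$ and $\|\widehat{f_e}-\widehat{g_e}\|\leq\theta^{3/2}$ on neutral edges, and the same bounds hold with $\delta$ on the other edges;
\item offsets are at most $1/16$ and slopes at most $\sigma$.
\end{enumerate}
\end{definition}

Let $W(m,n)$ be the tape which holds the text of Algorithm~\ref{algo}, the description of $\TM$, and $m,n$ in binary. We always assume $|\TM|\leq\log_2m$, so this tape has length $O(\log n)$. From now on, implied constants do not depend on $\TM$, $m$ or $n$.

\begin{algorithm}[ht]
\caption{One level of renormalization}\label{algo}
\begin{itemize}
\item[1] Run $\TM$ for $\lfloor\log_2n\rfloor$ steps. If it halts, take an alarm.
\item[2] Find $q\in\nu\zz$ within $2\nu$ of the probe offset.
\item[3] Compute an estimate $\tilde p$ of $p$. If $\theta>\delta/(32PK)$, also compute an estimate $\tilde a$ of $a$.
\item[4] If $\theta\leq\delta/(32PK)$ or $\tilde a\geq2PK|\tilde p|$, \emph{wait}. Put $(N,j,\alpha,\gamma)=(N_0,0,0,1)$ and $m'=m$. Put $n'=n+1$ if $|\tilde p|\leq\theta/(32P)$, and $n'=m$ otherwise.

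Else \emph{divide}. Let $\tilde r=\tilde a/|\tilde p|$. By Dirichlet's theorem, choose integers $N$ and $1\leq k\leq8L$ with $|k\tilde r-N|\leq1/(8L)$. Put $j=-k\operatorname{sign}\tilde p$, $\alpha=\lfloor\tilde r/2\rfloor\operatorname{sign}\tilde p$ and $\gamma=0$. Put $n'=m'=m+1$ if $\alpha\tilde p<\delta/20$, and $n'=m'=m$ otherwise.
\item[5] Load into the hidden point the chart image of a start point for $W(m',n')$.
\item[6] Interpret $U^*$ forever, with the counts~\eqref{counts}.
\end{itemize}
\end{algorithm}

\subsection{Some details about the algorithm}
\paragraph*{Measurements.}
The algorithm has to measure errors which are smaller than those of its own instructions. Command (f) makes this possible, because it accumulates the error on determinants and cancels translation errors.

\begin{proposition}\label{measure}
For each $\mu>0$, the following holds when $m$ is large enough. In an $(m,n)$-good realization, every run from a start point for $W(m,n)$ executes Steps 1--5 correctly inside $B_{32}$, and takes no alarm except that of Step~1. The estimates of Step~3 have error at most $\mu\theta$. The point loaded at Step~5 remains a start point after any change of coordinates of size $O(\theta)$.
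\end{proposition}
\begin{proof}
In appendix.
\end{proof}

\paragraph*{Convergence.}
\begin{theorem}\label{step}
There are $C_1$ and $m_*$ such that, for $m\geq m_*$, the following assertions hold.
\begin{enumerate}
\item If Algorithm~\ref{algo} reaches Step~6 in an $(m,n)$-good realization, then the induced realization of $U$ is $(m',n')$-good, in charts which contract by a factor of at least $2$.
\item Along any infinite sequence of such levels, $n$ tends to infinity.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $r=a/|p|\in[K,\infty]$. Recall that $a\geq\theta/32$. We can therefore fix $\mu$ so small that the following holds. When the algorithm waits, $r\geq PK$. When it divides, $r\leq4PK$, the sign of $\tilde p$ is correct, $|r-\tilde r|\leq1/(64L^2)$ and $|\alpha(p-\tilde p)|\leq\delta/100$. We also take $\mu\leq1/(32P)$.

If the algorithm waits, \eqref{range} holds and~\eqref{update} gives $(p',a')=(Pp,a)$. Thus $K|p'|\leq a'\leq\delta$. If $n'=n+1$, then $|p'|\leq\theta/16$.

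If it divides, then
\[
N_0\leq N-|\alpha|\leq n_E\leq40wLPK,\qquad |j_E|\leq8Lw,
\]
so~\eqref{range} holds. Moreover $|p'|=L|p|\,|N-kr|\leq|p|/4$ and $a'=|\alpha p|\in[a/3,2a/3]$. Thus $K|p'|\leq a'$, and the choice of $m'$ gives $16^{-m'}/32\leq a'\leq16^{-m'}$. This proves the first condition of goodness in both cases.

All paths have bounded length. So the induced realization of $U^*$ has errors at most $CC_1\delta$ and logarithmic determinants at most $C\delta$ in modulus, where $C$ does not depend on $C_1$. By Prop.~\ref{correct}, after enlarging $C$, the new maps satisfy
\[
\|f_e-g_e\|\leq C(\delta+C_1^2\delta^2),\qquad\|\widehat{f_e}-\widehat{g_e}\|\leq CC_1^2\delta^2\enspace .
\]
Take $C_1\geq32C$, and then $m_*$ large. The bounds are at most $C_1\delta/16$ and $(\delta/16)^{3/2}$.

When the algorithm waits, the neutral edges of $U^*$ use only neutral edges of $U$. Replacing the maps of the charged edges of $U^*$ by their gates changes neither the $k_v$ nor the new neutral maps. So the same bounds hold for these maps with $\theta$ in place of $\delta$. This proves the second condition. It also shows that the $k_v$ are within $O(\theta)$ of the identity, as Prop.~\ref{measure} requires; when the algorithm divides, this is true because $\delta=O(\theta)$.

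The third condition follows from the choice of $\omega$, since the $k_v$ move the tests by $O(\delta)$. The charts contract because $\lambda\leq1/16$.

(2) If there are infinitely many divisions, then $a\to0$, so $m$ and $n$ tend to infinity. Otherwise $p$ is eventually multiplied by $P\geq2$ at each level. Since it stays bounded, it is zero from some level on. Then $|\tilde p|\leq\mu\theta$, and $n$ increases at every level.
\end{proof}

\paragraph*{Initialization.}
An arbitrary perturbation gives unrelated determinants to the edges, whereas goodness requires exact equalities. We obtain them by making all simulating paths use the same edges, in different orders.

\begin{proposition}\label{init}
For every $\eta>0$, $U$ is simulated on $B_{32}$ by a machine $U^0$ with the following properties. Its linear parts are within $\eta/2$ of $\Id$. It has a single alarm, which has a non-alarm twin with the same endpoints and gate. It has two identity edges $b_+,b_-$. When the twins are identified, $\pi(e)$ uses $b_\pm$ exactly $1\pm\chi_e$ times, and every other edge a number of times independent of $e$.
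\end{proposition}
\begin{proof}
In appendix.
\end{proof}

\section{Application to reachable values sets}\label{proofs}
\begin{proof}[Proof of Th.~\ref{main}]
\emph{The system.} Put $m=\max(m_*,2^{|\TM|})$, $\delta=16^{-m}$ and $\varepsilon=\delta^2$. In $U^0$, replace the gates of $b_\pm$ by the dilations $x\mapsto(1+\delta/16)^{\pm1}x$.

Choose a cube whose interior contains all nominal positions of the simulation of Prop.~\ref{init}. Place in $\rr^4$ one translate of this cube for each vertex of $U^0$, at positive distance from each other and inside some $B_{R-1}$. Cut each cube by the test of its vertex. Each part is a cell, whose law is the map of the corresponding edge, read from one cube to the next. The alarm cell is an exception: it is translated out of $B_{2R}$. Partition the rest of the space into possibly unbounded boxes, with law $x\mapsto(1+\eta/2)x$. Finally, $X^0$ is the cube of radius $\delta$ around the chart image of the start point for $W(m,m)$ with $u=0$. These data are computable from $\TM$.

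\emph{The first level.} Fix an $\varepsilon$-perturbation. A point well inside a cube belongs to one of the cells of that cube, and one perturbed inequality decides which. Hence, up to the first alarm, trajectories are runs of a realization of $U^0$. In this realization we give the alarm the map of its twin.

Let $s_\pm=\log\det f_{b_\pm}$. By Prop.~\ref{init}, the induced realization of $U$ satisfies $\log\det f_e=p+\chi_ea$ exactly, with
\[
p=O(\varepsilon),\qquad a=s_+-s_-=\delta/2+O(\delta^2)\enspace .
\]
Its errors, offsets and slopes are $O(\delta)$, and $\|\widehat{f_e}-\widehat{g_e}\|=O(\varepsilon)$. Enlarging $C_1$ and then $m_*$ by amounts which depend only on $\eta$, we find that it is $(m,m)$-good. Since $W(m,m)$ has length $O(\log m)$, the perturbed $X^0$ consists of images of start points.

\emph{All levels.} Fix $x_0\in X^0$. By Prop.~\ref{measure} and Th.~\ref{step}, its trajectory defines a sequence of good realizations of $U$, and a run of each. The run at level $k$ performs Steps 1--5 inside $B_{32}$. It then simulates the run at level $k+1$, and stays in $B_{32}$ as long as that run does. Each level takes at least one edge before the next one starts, so the starting times tend to infinity. Thus the levels account for the whole trajectory, up to the first alarm.

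If $\TM$ does not halt, no level takes an alarm, and the trajectory stays in $B_R$. If $\TM$ halts, Th.~\ref{step}(2) shows that some level takes an alarm at Step~1. Then so do all lower levels, and the trajectory leaves $B_{R+1}$. From there on, its norm is multiplied by at least $1+\eta/4$ at each step.

\emph{Invariants.} Suppose that $\TM$ does not halt, and let $S$ be a bounded inductive invariant. The laws are invertible, so we can choose $x_0$ in the interior of $X^0$ such that its trajectory avoids the boundaries of the cells. Every point of this trajectory is then interior to $\rea\subseteq S$.

Let $\Phi_k$ be the composite chart of the start vertex at level $k$. The diameter of $\Phi_k(B_3)$ tends to zero, and the trajectory visits $\Phi_k(B_1)$. If $y$ lies on the boundary of $B_3$, the trajectory of $\Phi_k(y)$ simulates a run at level $k$ which fails one of the eight initial tests. It takes an alarm and tends to infinity. Hence $S$ avoids the boundary of $\Phi_k(B_3)$.

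It follows that $\Phi_k(B_3)$ contains a connected component of $S$ with nonempty interior. So $S$ has components of arbitrarily small positive diameter, and there are infinitely many of them.
\end{proof}

\begin{proof}[Proof of Th.~\ref{gap}]
We use the same cubes, with $\eta=1/2$. We translate the alarm cell by $\lceil(\varrho+2)R\rceil\ee_1$, and give the boxes outside the cubes the law $x\mapsto x/2$. Choose $Y\geq100$ such that $B_{Y/2}$ contains the cubes and their images. Refine the boxes so that each cell is either \emph{inner}, that is, contained in $B_Y$, or \emph{outer}, with a defining inequality $\pm x_i>Y$. The two numbered statements follow as above, since an alarm now leads into $\{x_1\geq\varrho R\}$.

Decrease $\varepsilon$ so that no perturbed inner cell is mapped into an outer one. Put $L=0$ on inner cells, $L=\|x\|_2^2$ on outer cells, $\alpha=0$ and $\beta=16Y^2$. On an inner cell,
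\[
\beta-\|x\|_2^2=\sum_i(2Y-x_i)(2Y+x_i),
\]
and by Farkas' lemma each factor is a nonnegative combination of $1$ and the slacks.

An outer cell has a slack $s=v^\intercal x-Y'$ with $\|v\|_2\leq2$ and $Y'\geq50$. For small $\varepsilon$ and all $x\in\rr^4$,
\[
\|x\|_2^2-\|f^i(x)\|_2^2\ \geq\ \tfrac12\|x\|_2^2-1\ \geq\ \tfrac18(s+Y')^2-1\ \geq\ \tfrac14Y's\enspace .
\]
This certifies the decrease between outer cells. In every other constraint of (PSD), the difference of the two sides is globally nonnegative.
\end{proof}

\section{Conclusion and Future Works}
We have shown that, in dimension four, neither repartitioning nor richer semialgebraic templates can certify a dense subset of the bounded piecewise affine systems. Even when a piecewise quadratic Lyapunov function exists, the bounds can be arbitrarily loose on an open set. A generic completeness theorem therefore needs a further hypothesis, such as contraction or noise.

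Our systems are discontinuous, and their number of cells is fixed but very large. We have not treated continuous systems, nor dimensions below four. Also, Th.~\ref{gap} compares invariants with the true reachable values set. It does not decide the conjecture of~\cite{A} if that conjecture is read as optimality of policy iterations among invariants built from the given templates.

\section*{Appendix}
\subsection*{Proof of Prop.~\ref{routing}}
We measure lengths in a unit which is a power of two, so large that $B_R$, its images by the gates and all thresholds of $Q$ have size at most $1/4$. The state of $Q$ is stored by translating the data to a \emph{site} in the plane $(x_3,x_4)$.

\emph{Sites.} Let $a$ be a letter with gate $g$ and linear part $A$. By admissibility, there is a dyadic vector $d$ such that $d$ and $Ad$ lie in this plane and have nonzero third coordinates. To the $k$-th edge $e$ with letter $a$, we assign an entry site $q_e=q^a+kd$ and an exit site $p_e=p^a+kAd$. The piece $a$ has gate $x\mapsto g(x-q^a)+p^a$. It sends $q_e+x$ to $p_e+g(x)$ for all these edges at once.

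In the same way, $\iota$ is a translation sending an entry site $q_v$ to an exit site $p_v$, for every vertex $v$. We put $h_v(x)=x+p_v$, and $\phi(v)$ is the root.

An edge $e:v\to w$ needs the routes $p_v\to q_e$ and $p_e\to q_w$. Number all routes $r=1,\dots,n$. By scaling the vectors $d$ and spacing the base points, we arrange that sites of the same kind have third coordinates at least $8^{n+2}$ apart, and that the entry sites of each piece are consecutive in this coordinate. Then we translate all entry sites by $(H,0)$, where the integer $H$ is much larger than everything chosen so far.

\emph{Routes.} Let route $r$ go from $p$ to $q$. Put $s=-1$ if it is the first route of a no-edge, and $s=1$ otherwise. Its four legs are
\[
p\ \to\ p+(4s,4s)\ \to\ (p_3+4s,\,H+r)\ \to\ (q_3+4\cdot8^r,\,H+r)\ \to\ q\enspace .
\]
The glide of a leg translates $(x_3,x_4)$ by a quarter of the leg, and rotates $(x_1,x_2)$ by a quarter turn. The center of rotation is $s\ee_i$ if $p=p_v$ and $v$ tests $x_i$ with $i\leq2$. Otherwise it is the origin. Four applications translate the data along the leg and restore $(x_1,x_2)$.

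\emph{The tree.} It must select the glide of a leg at the fractions $0,\frac14,\frac12,\frac34$ of that leg, and the right piece at each entry site. We first split the space into four zones.
\begin{itemize}
\item $x_3<7H/8$, $x_4<7H/8$. This zone contains the first two legs. Tests on $x_3$ identify $p$. The second legs are then selected by $x_3-p_3>7/2$ and $x_3-p_3<-7/2$. In between, if $p=p_v$ and $v$ has a test, we apply this test translated by $p$ to select the first leg. It is critical at the first visit. At the next three visits the tested coordinate has been shifted by at least $1$ in the direction $s$, so the same outcome holds strictly.
\item $x_3<7H/8$, $x_4>7H/8$. This zone contains the third legs, which are separated by their heights $H+r$.
\item $x_3>7H/8$, $x_4>H/8$. This zone contains the fourth legs. They are separated by $x_3$, because the intervals $q_3+[8^r,4\cdot8^r]$ are at distance at least $1$ from each other.
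\item $x_3>7H/8$, $x_4<H/8$. This zone contains the entry sites, and tests on $x_3$ identify their piece.
\end{itemize}
The data have size at most $1/4$, so all non-critical tests can be chosen strict. We pad the tree to constant depth. If $e$ is an alarm, we mark the last edge of its first glide. \qed

\subsection*{Proof of Prop.~\ref{words}}
A word has a value in $G\times\zz$, given by its gate and its charge. A \emph{relator} is a word with trivial value. When errors are shared, the error of a word $w$ is a linear function $\err_w$ of the errors of the letters. Let $\mathcal E$ be the set of these functions for all relators. It is closed under addition.

\paragraph*{Relator errors form a module.}
Suppose that a finite family $\mathcal F$ of gates, whose first member is $\Id$, satisfies $\sum_{\gamma\in\mathcal F}m^\gamma=0$ for all $m$. For each gate $\gamma$, choose neutral words for $\gamma$ and $\gamma^{-1}$, and let $e_\gamma\in\mathcal E$ be the error of their concatenation. Inserting a relator between them shows that $e_\gamma+\rho^\gamma\in\mathcal E$ for all $\rho\in\mathcal E$.

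Summing over the members of $\mathcal F$ other than the first gives $\rho_0-\rho\in\mathcal E$, where $\rho_0\in\mathcal E$ does not depend on $\rho$. Replacing $\rho$ by $\rho_0+\rho$ gives $-\rho\in\mathcal E$. So $\mathcal E$ is a group, and $\rho^\gamma\in\mathcal E$. Hence $\mathcal E$ is stable under the ring generated by the operators $m\mapsto m^\gamma$. These operations add only neutral letters.

\paragraph*{First statement.}
Let $\lie$ be the $\dd$-module of traceless dyadic matrices. By~\eqref{vanish}, we can take for $\mathcal F$ the $256$ products $J_1^{k_1}J_2^{k_2}J_3^{k_3}J_4^{k_4}$.

The ring above is the whole of $\operatorname{End}_\dd(\lie)$. Indeed,
\[
m^{\Id+tE_{ij}}=m+t[m,E_{ij}]-t^2m_{ji}E_{ij}\enspace .
\]
Using $\pm t$, we see that the ring contains all dyadic multiples of $m\mapsto[m,E_{ij}]$ and of $m\mapsto\operatorname{tr}(E_{ij}m)E_{ij}$. Iterated brackets starting from $E_{ij}$ span $\lie$. The trace form is invariant, and its determinant $\pm4$ is a unit of $\dd$. So the ring contains all operators of rank one.

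\begin{lemma}\label{rigid}
Let $p$ be an odd prime, and let $\Gamma$ be $G$ or $G\times\zz$. Every map $z:\Gamma\to\lie/p\lie$ with $z(g'g)=z(g)+z(g')^g$ has the form $z(g)=m-m^g$.
\end{lemma}
\begin{proof}
Let $\zeta^2=0$. The hypothesis says that $g\mapsto A_g(\Id+\zeta z(g))$ is a homomorphism into $\SL_4(\mathbb F_p[\zeta])$, where $A_g$ is the linear part of $g$. We must remove $z$ by conjugating with some $\Id+\zeta m$.

On translations, $z$ is additive and $z(-t)=z(t)$, by conjugation with $-\Id$. So it vanishes there. On the central factor $\zz$ its values are invariant, so they vanish by averaging over $\mathcal F$. By averaging, we may also assume that $z$ vanishes on the group of order $8$ of diagonal sign matrices $\tau\in\SL_4$.

Let $\{i,j,k,l\}=\{1,2,3,4\}$. Write the image of $\Id+tE_{ij}$ as $v(\Id+\zeta y)v$, where $v=\Id+\frac t2E_{ij}$. Conjugation by $\tau$ gives $\tau y\tau^{-1}=\tau_i\tau_jy$. Hence $y$ is a combination of $E_{ij},E_{ji},E_{kl},E_{lk}$.

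If $\Id+E_{ab}$ commutes with $\Id+E_{ij}$ and has the associated matrix $y'$, the commutation of the images reads $[y,E_{ab}]=t[y',E_{ij}]$. The right side is supported in row $i$ and column $j$. Taking $(a,b)=(k,l)$, $(l,k)$ and $(i,k)$ gives $y_{lk}=y_{kl}=y_{ji}=0$.

By additivity in $t$, the image of $\Id+tE_{ij}$ is therefore $\Id+t(1+\zeta a_{ij})E_{ij}$. The commutator relations give $a_{ij}+a_{jk}=a_{ik}$, so $a_{ij}=h_i-h_j$ with $\sum h_i=0$. Conjugation by a diagonal matrix now removes $z$ on all elementary matrices, and these generate $\SL_4(\dd)$.
\end{proof}

Take a finite alphabet $\Sigma$ which contains the letters of the machine and generates $G\times\zz$ as a monoid, and whose neutral letters generate $G$. Define $\partial:\lie\to\lie^\Sigma$ by $(\partial m)_a=m-m^a$. Then $\err_w(\partial m)=m-m^w$ for every word $w$. With fixed neutral words for the members of $\mathcal F$, put $\kappa=\frac1{256}\sum_{\gamma\in\mathcal F}\err_\gamma$. Then $\kappa\partial$ is the identity, so $\lie^\Sigma=\partial\lie\oplus\mathcal K$ with $\mathcal K=\ker\kappa$.

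The restrictions of $\mathcal E$ to $\mathcal K$ form an $\operatorname{End}(\lie)$-submodule of $\lie\otimes\mathcal K^*$. It therefore equals $\lie\otimes\mathcal W$ for some $\mathcal W\subseteq\mathcal K^*$. Suppose that $\mathcal W\neq\mathcal K^*$. Then, for some odd prime $p$, all relator errors vanish at a nonzero $\xi\in\mathcal K/p\mathcal K$. So $\err_w(\xi)$ depends only on the value of $w$, and Lemma~\ref{rigid} gives $\xi=\partial m$. But $m=\kappa(\xi)=0$, a contradiction.

Hence, for each letter $a$, there is a relator $w$ with $\err_w(\xi)=-\xi_a$ on $\mathcal K$. The word $wa$ has error $\kappa(\xi)-\kappa(\xi)^a$ for all dyadic $\xi$, and so for all real $\xi$. For a neutral $a$, we run the same argument on the neutral letters only, with the same $\kappa$. We rewrite $a$ as $wa$.

\paragraph*{Second and third statements.}
Let $V$ be $\rr^4$ for the second statement. For the third, let $V$ be the plane $(x_3,x_4)$ and use only block diagonal letters. We consider only the components of errors in $V$.

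Let $\tau$ be the neutral letter which acts as $-1$ on $V$ and fixes the other coordinates. We take $\mathcal F=(\Id,\tau)$. The operators $(\Id+tE_{ij})-\Id$ generate the full ring of dyadic matrices on $V$. Since $\tau$ acts as $-1$, each such matrix is a sum of linear gates restricted to $V$.

After a translation of coordinates, which does not alter relator errors, $\tau$ has error zero. Let $a$ be a letter with a linear gate, $\bar a$ its inverse, and $c,\bar c$ their errors. The relators $a\bar a$ and $a\tau\bar a\tau$ have errors $c+\bar c^{\,a}$ and $c-\bar c^{\,a}$. Adding them and multiplying by $-1/2$ gives a relator with error $-c$. So $a$ has a word with error zero.

Let $T$ be the translation by $\ee_3$, with error $c$, and put $\beta=c_3$. Conjugating $T$ by error-free words gives the translation by $A\ee_3$, with error $Ac$. For a dyadic $t\in V$, choose matrices $A$ whose sum on $V$ is $t\,\ee_3^\intercal$. The product of these words is the translation by $t$, with error $\beta t$. A translation by $t\perp V$ is the square of the word formed by the translation by $t/2$ and $\tau$, which has no error in $V$.

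Thus each gate $x\mapsto A(x+t)$ has a word whose error is $\beta$ times the component of $t$ in $V$. The dilation of coordinates by $1+\beta$ removes these errors. \qed

\subsection*{Proof of Prop.~\ref{interp}}
\emph{Fine gates with bounded excursions.} Let $s_j=2^{-10\cdot2^j}$. An elementary map with parameter $\pm s_{j+1}$ is a commutator of two elementary maps with parameters $\pm s_j$, through an auxiliary coordinate. This coordinate can be chosen so that neither factor involves both $u_1$ and $u_2$. By induction, we obtain a word of commands (b).

A prefix of this word is a product of at most four maps of each size $s_j$. It therefore moves a point $u$ by at most $\max(1,\|u\|)/200$, whatever $j$ is. An elementary map with any dyadic parameter is a power of such a word.

Consequently, for fixed $g\in G$, we can apply $u\mapsto\lambda g(u/\lambda)$ to $\lambda B_R$ while keeping $\|u\|\leq O(\lambda)+1/200$. We can also add $q$ to $x_3$, moving the other coordinates by at most $1/100$ on the way. These bounds do not depend on the denominators of $\lambda$ and $q$.

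\emph{The program.} Take a power of two $\Lambda$ with $\Lambda^{-4}\leq\omega/2$. For a test $x_i>c'$, choose $g\in G$ whose third coordinate is $\Lambda^3(x_i-c')$, and whose other coordinates are the remaining $x_j$ multiplied by $\pm\Lambda^{-1}$. At this vertex, the program applies $g$ as above, adds $q$ to $x_3$, calls the probe test, and undoes both maps. It now knows the edge $E$, and applies $g_E$ in the same way. It takes an alarm if $E$ is one.

Choose $\lambda$ so small that $|u_1|,|u_2|\leq1/8$ throughout. All tests on the stacks then hold with margin at least $1/4$. Next choose $\nu\leq\min(1/64,\omega\lambda\Lambda^3/10)$ and $\sigma=\nu/100$.

\emph{Counts.} Write $n_E=k\,t(\ell)+k'$ with $0\leq k'<t(\ell)$. The program calls $|j_E|$ charged edges of the right sign and $k'$ idle edges. It records the target vertex, erases its workspace, and waits until the counter of rounds equals $k$. The work takes at most $(1+|j_E|)\ell^{O(1)}$ rounds, and the integers need $O(\log\max_E n_E)$ cells. So~\eqref{range} makes this possible when $c$ is large. At the end, the tape depends only on the target vertex.

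\emph{Tests.} Let $o$ and $s$ be the offset and the slope of the probe test. At this test, nominally, $x_3=q+\lambda\Lambda^3(x_i-c')$, and the other three coordinates depend on $x$ with coefficients at most $\lambda/\Lambda$. After division by $\lambda\Lambda^3$, the induced offset is at most $(|q-o|+3\sigma)/(\lambda\Lambda^3)\leq\omega/2$, and the induced slope is at most $\Lambda^{-4}\sigma\leq\omega\sigma/2$. Errors $r$ on the maps add $O(r)$ to both. \qed

\subsection*{Proof of Prop.~\ref{measure}}
The procedures below use $n^{O(1)}$ edges, a tape of length $O(\sqrt n)$, and a bounded number of commands (b). Charged edges are used only when $\delta=O(\theta)$. So every edge has error $O(\theta)$, and the total error on $u_1,u_2$ is $16^{-n+O(\sqrt n)}$. For large $m$, the tape is therefore read correctly and the run stays in $B_{32}$. This covers the initial tests and Steps 1 and~4.

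\emph{Step 2.} For each $q\in\nu\zz\cap[-1/8,1/8]$ in increasing order, divide $x_3$ by $16^n$, add $q$ as in the previous proof, and call the probe test. The offset is at most $1/16$, and the slope contributes less than $\nu/10$. So the first $q$ with a positive answer is within $2\nu$ of the offset.

\emph{Step 3.} First write a block of $M=2\lceil\sqrt n\rceil$ digits $1$ after a workspace of size $O(\log n)$. Apart from command (f), the head then stays in the workspace. So at most $T=(\log n)^{O(1)}$ edges separate two consecutive operations on $x_3$.

Divide $x_3$ by $16$, $n$ times, and add $1$. The errors are damped geometrically, so $x_3=1+O(T\theta)$. Now call (f), with charge $\chi\in\{0,1\}$ per cycle. By the first two conditions of goodness, one cycle acts as
\[
x_3\mapsto-\rho x_3+\tau+O(\theta^{3/2}),\qquad\rho=\exp\big((c_0p+\chi a)/4\big),
\]
where $\tau=O(\theta)$ is the same at each repetition of that cycle. Since $(1-\rho)\tau=O(\theta^2)$, two repetitions act as $x_3\mapsto\rho^2x_3+O(\theta^{3/2})$. After the two crossings,
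\[
x_3=1+\tfrac M2(c_0p+\chi a)+O(T\theta)\enspace .
\]
Subtract $1$ and put $I=0$. Then repeat $n$ times: multiply $x_3$ by $16$, reduce it, and replace $I$ by $16I+d$, where $d$ is the integer subtracted. The integer $I$ stays $O(M)$, and at the end
\[
\theta I=\tfrac M2(c_0p+\chi a)+O(T\theta)\enspace .
\]
This gives $p$, and $a$ if required, with error $O(T\theta/M)$. For large $n$ this is at most $\mu\theta$.

\emph{Step 5.} Bury digits so that, read from the top, $0^z\,2\,00$ lies below the first marker and $0^z\,W(m',n')\,2\,00$ below the second. The program can copy its own text, which is on the tape. Divide $x_3$ by $16^{z+1}$. Prepare the tape of the interpreter, and shorten the tape to length $\ell$, finishing with at least $z+1$ deletions. These divide $x_4$ by at least $16^{z+1}$.

Now $u=\lambda y$, where $y$ is a start point for $W(m',n')$ which satisfies the defining bounds with a factor $2$ to spare. Indeed, the errors are amplified by at most $16^{O(\log n)}/\lambda$ when expressed in the hidden point of $y$. The same amplification applies to a change of coordinates of size $O(\theta)$, which is therefore harmless. Finally, in clocked mode, add to $u$ the vector $\lambda h_v(0)$, where $h_v$ is the chart of the start vertex in $U^*$. \qed

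\subsection*{Proof of Prop.~\ref{init}}
\emph{A block which uses both outcomes of a test.} Let $g$ be the identity or an elementary map which modifies $x_k$ and does not involve $x_i$. Let $x_j$ be a coordinate other than $x_i,x_k$ which is not involved in $g$. It exists because the dimension is four. Let $Y$ exceed all values of $|x_j|$ on entry.

The block begins with a test $x_i>c$. Its two edges $\beta_\pm$ add $\pm\tau$ to $x_i$ and apply $g^{\pm1}$. Both lead to the test $x_j>Y$. The no-edge of this test returns to the first one, with gate
\[
\psi:\ (x_i,x_k,x_j)\mapsto(2c-x_i,\,-x_k,\,x_j+2Y),
\]
and its yes-edge leaves the block with gate $\psi^{-1}$.

Suppose that, after $\beta_\pm$, the number $x_i-c$ has strictly the sign $\pm$. Then the second visit takes $\beta_\mp$. So each edge of the block is used exactly once, and the total gate is $\psi^{-1}\beta_\mp\psi\beta_\pm=\beta_\pm^2$.

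\emph{Conditional instructions.} Use this block with a large $\tau$, then the block with $-\tau$ and the identity in place of $g$, and then apply $g^2$. The result is the instruction ``if $x_i>c$, apply $g^4$'', and only its first test can be non-strict. Any elementary map not involving $x_i$ has the form $g^4$.

Let $Z$ be a power of two much larger than all the data. We store an integer $\mathsf a\geq0$ in $x_i$ by adding $\mathsf aZ$ to it. Two conditional instructions give ``if $\mathsf a=\mathsf a_0$, apply $g$''. In particular, we can write any function of $\mathsf a$ into another coordinate. The block with $c=Z/2$, $\tau=-Z/4$ and $g=\Id$, followed by the subtraction of $Z/2$, replaces $\mathsf a$ by $\max(\mathsf a-1,0)$. Repeating it a fixed number of times erases $\mathsf a$. In all these operations, the edges used do not depend on the outcomes.

\emph{The machine.} Number the vertices of $U$. For each vertex $v$, choose $h'_v\in G$ which turns its test into $x_1>0$, or moves $B_{32}$ into $\{x_1>0\}$ if $v$ has no test. Its chart is $h'_v+2vZ\ee_4$. The machine $U^0$ repeats the following sequence.
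\begin{enumerate}
\item If $x_1>0$, add $Z$ to $x_4$. The stored integer now identifies an edge $e:v\to w$.
\item For each edge $e'$ of $U$, from $v'$ to $w'$, and each successive elementary factor of $h'_{w'}g_{e'}(h'_{v'})^{-1}$, move the stored integer to a coordinate not involved in the factor, and apply the factor if $e=e'$.
\item Add $\chi_eZ$ to a free coordinate $x_i$. Visit twice a test $x_i>-Z/2$ whose edges are $b_\pm$, subtracting $Z$ from $x_i$ between the visits. The visits are counted with a coordinate $x_j$ as above. Then restore $x_i$. This uses $b_\pm$ exactly $1\pm\chi_e$ times.
\item Add $Z$ to a free coordinate if $e$ is an alarm. Compare it with $Z/2$ by a test whose edges are the alarm and its twin. Then restore it.
\item Move the stored integer to $x_3$, write $2w$ into $x_4$, and erase the integer in $x_3$.
\end{enumerate}
This is a simulation with the required multiplicities. Finally, we subdivide each edge whose linear part is not $\Id$ into elementary maps with linear parts within $\eta/2$ of $\Id$. This preserves the multiplicities. \qed

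\end{document}
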